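# Persistent Homology Is an Almost Sufficient Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much statistical information is lost when a sample is replaced by its Vietoris–Rips barcodes. Take $n\to\infty$ independent observations from a positive continuous density on $\mathbb R^d$ with finite mean, where $d$ exceeds an absolute constant. In every regular parametric model, the barcodes in degrees 0 and 1, or equivalently their tropical coordinates, retain all but a fraction $e^{-cd^2}$ of the Fisher information in the full distance matrix. The loss is never zero, and the exponent $d^2$ is sharp, even when barcodes of every degree are used. The reason is that the barcodes determine all but a fraction $e^{-\Theta(d^2)}$ of the observations themselves, up to one rigid motion. The positive results extend to nonalgebraic $d$-dimensional manifolds in a space whose dimension may be exponential in $d$.

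## 1 Introduction

This paper asks whether persistent homology is a sufficient statistic for the data from which it is computed. We answer the question in high dimension, up to the constant in an exponent.

Monod, Kališnik, Patiño-Galindo and Crawford (2019) proved that the tropical coordinates of Kališnik (2019) are sufficient for a barcode; Kubo (2026) gives further complete coordinates. This justifies the second arrow in
$$\text{distance matrix}\longrightarrow\text{barcodes in degrees 0 and 1}\longrightarrow\text{tropical coordinates}.$$
Their purpose was parametric inference, which also depends on the first arrow. The persistent homology transform is sufficient for a shape (Turner et al., 2014), but it uses a barcode for every direction. For a single filtration, likelihoods and Fisher information have been estimated by simulation (Emmett et al., 2014; Biagetti et al., 2026).

Existing theory suggests that the first arrow loses a great deal. Laws of large numbers for rescaled barcodes involve the density $f$ only through the law of $f(X_1)$, so entire parametric families share one limit (Divol and Polonik, 2019; Vishwanath et al., 2020). Large families of point clouds also share their degree 1 barcode (Smith and Kurlin, 2022). The closest positive result is due to Beers et al. (2024), to whom we owe the link with rigidity theory. They show that a generic cloud is identified by its barcodes if its graph of critical edges is globally rigid. Large random samples, however, contain many points that meet only one critical edge (Section 3.3).

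Our main result, Theorem 11, is that
$$\liminf_{n\to\infty}\frac{\text{Fisher information in the tropical coordinates}}{\text{Fisher information in the distance matrix}}\ \ge\ 1-e^{-cd^2},$$
whatever the model, and that $d^2$ cannot be improved. Theorem 12 gives the same sharp order for the fraction of observations that cannot be reconstructed. The main work is to show that the relative neighborhood graph of a sample has a highly connected subgraph that misses very few points, and that the missed points are only weakly dependent.

Section 2 relates barcodes to rigidity and constructs this subgraph. Section 3 states and proves the main theorems. Section 4 applies them to a Gaussian family, and Section 5 discusses their limits. The Appendix shows that an exponential bound on the ambient dimension is necessary for reconstruction.

## 2 Persistent homology and rigidity

Throughout, $d\ge d_0$ for a large absolute constant $d_0$, and $d\le D\le 1.03^d$. The letters $c,C$ denote positive absolute constants that may change from line to line. We put
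$$k=\lfloor 1.07^d\rfloor\ \ge\ D(D+1),\qquad r=1.1 .$$

### 2.1 Barcodes of point clouds

**Tropical coordinates.** A finite set $X\subset\mathbb R^D$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Its Vietoris–Rips complex at scale $t$ consists of the subsets of diameter at most $t$. We take homology over a field, and discard the infinite bar and bars of length zero.

Consider barcodes with at most $N$ bars whose births $b_i$ and lengths $l_i$ satisfy $b_i\le ml_i$, padded with zeros. Monod et al. (2019) show that the max-plus polynomials
$$\max\Big\{\sum_{a\in I}l_a+\sum_{a\in J}(b_a+l_a):\ I\cap J=\emptyset,\ |I|=i,\ |J|=j\Big\},\qquad i+j\le N,$$
define an injective map with Borel inverse. Let $T(X)$ consist of these coordinates for the barcodes in degrees 0 and 1, together with the least suitable integers $N,m$. It generates the same $\sigma$-algebra as the two barcodes.

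**The relative neighborhood graph.** A point $z$ *blocks* the pair $xy$ if $|z-x|<|x-y|$ and $|z-y|<|x-y|$. The unblocked pairs of $X$ are the edges of the *relative neighborhood graph* $\mathrm{RN}(X)$. The following fact is known (see Koyama et al., 2023).

**Lemma 1.** *For generic $X$, the edge lengths of $\mathrm{RN}(X)$ are exactly the deaths in degree 0 together with the births in degree 1.*

*Proof.* Suppose a flag complex $K'$ is obtained from $K$ by adding an edge with link $L$. The relative chain complex is the augmented chain complex of $L$ shifted by two, so
$$H_q(K',K)\cong\widetilde H_{q-2}(L).\tag{1}$$
When $xy$ enters the filtration, the vertices of its link are its blockers. Thus $H_1(K',K)$ has dimension one if there are none, and vanishes otherwise. By the long exact sequence, this dimension counts the births in degree 1 plus the deaths in degree 0. ∎

**Decoding.** A graph is *$k$-connected* if it has more than $k$ vertices and stays connected when fewer than $k$ are deleted. This property is preserved by adding a vertex with $k$ neighbors, and by taking the union of two such graphs with $k$ common vertices. We use two results from rigidity theory.

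**Theorem 2.**

(a) (Villányi, 2023, Theorem 1.2) *Every $D(D+1)$-connected graph is globally rigid in $\mathbb R^D$: the edge lengths of a generic realization determine it up to congruence.*

(b) (Garamvölgyi, Gortler and Jordán, 2022, Theorem 3.6) *Let $H$ be globally rigid in $\mathbb R^D$, $D\ge2$, with at least $D+2$ vertices, and let $H'$ have no isolated vertices. Any length-preserving bijection between the edges of generic realizations of $H$ and $H'$ is induced by a graph isomorphism.*

For $|X|=n$, let $G(X)$ consist of the edges of $\mathrm{RN}(X)$ of length at most $h_n=1/\log n$. It has at most one maximal $k$-connected subgraph with more than $(n+k)/2$ vertices. Let $Y(X)$ be the vertex set of that subgraph, or the empty set if there is none.

**Lemma 3.** *There is a Borel map $\Phi$, depending only on $d$ and $D$, such that $\Phi(T(X))$ is the congruence class of $Y(X)$ for every generic $X$.*

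*Proof.* Let $X,X'$ be generic with $T(X)=T(X')$. They have the same size, and by Lemma 1 the graphs $G(X)$ and $G(X')$ have the same edge lengths. By Theorem 2, the subgraph induced on $Y(X)$ corresponds to an isomorphic and congruent subgraph of $G(X')$. Hence $Y(X)$ is congruent to a subset of $Y(X')$, and conversely.

The congruence class of $Y(X)$ is therefore a Borel function that is constant on the fibers of $T$. By Lusin's separation theorem it factors through a Borel map. ∎

### 2.2 The relative neighborhood graph in high dimension

Let $\omega_d$ be the volume of the unit ball. Let $\nu$ be Lebesgue measure divided by $\omega_d$, so that $\nu(B(0,t))=t^d$, and let $\Pi$ be a Poisson process of intensity $\nu$. In this subsection, limits are as $d\to\infty$.

An event is *overwhelming* if it fails with probability at most $e^{-cd^2}$. We may intersect $e^{O(d\log d)}$ such events. By the Mecke formula, if a property of the origin in $\Pi\cup\{0\}$ is overwhelming, then it overwhelmingly holds at all points of $\Pi$ in a cube of bounded side.

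**Proposition 4.** *Let $Q$ be an axis-parallel cube of side 300. With overwhelming probability, $\mathrm{RN}(\Pi)$ has a $k$-connected subgraph whose edges have length at most $r$, and whose vertices include $\Pi\cap Q$ and lie within $\ell_\infty$-distance 25 of $Q$.*

We use two standard estimates. First, a variable dominated by a binomial of mean at most $\mu$ is overwhelmingly at most $6\mu+d^2$. Second, the uniform measure $\sigma$ on $S^{d-1}$ satisfies $\sigma\{u_1\ge s\}\le(1-s^2)^{d/2}$ for $0\le s\le1/2$, and $\sigma\{u_1\ge s\}=(1-s^2)^{d/2}e^{o(d)}$ for fixed $s\in(0,1)$.

Call a point *crowded* if another point lies at distance less than $1/2$ from it.

**Lemma 5.** *With overwhelming probability, $\Pi\cup\{0\}$ has at most $3d^2$ crowded points in $B(0,r)$ and at most $6^d$ in $B(0,10)$.*

*Proof.* Let $t$ be the radius in question plus $1/2$. Condition on the number of points of $\Pi$ in $B(0,t)$, which is overwhelmingly at most $2t^d$, and list them in random order. Each lies within $1/2$ of the origin or of a predecessor with conditional probability at most $3\cdot2^{-d}$. So overwhelmingly at most $36(t/2)^d+d^2$ points do so.

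The same holds for the reversed order. Every crowded point in question, other than the origin, is counted in one of the two orders. ∎

**Lemma 6.** *With overwhelming probability, the following hold in $\Pi\cup\{0\}$.*

(a) *For at most $1.075^d$ points $y\in B(0,r)$ is the pair $0y$ blocked by a point of norm at least $1/2$.*

(b) *For at least $1.08^d$ points $y\in B(0,r)$ the pair $0y$ is unblocked.*

*Proof.* If $tu$ blocks the pair from $0$ to $t'u'$, where $u,u'$ are unit vectors and $t'\le r$, then
$$t<t'\quad\text{and}\quad\langle u,u'\rangle>t/(2r).\tag{2}$$

(a) Put $\psi(t)=(1-t^2/4r^2)^{d/2}$ and $\beta=0.974^d$. Let $Z$ be the sum of $\psi(|z|)$ over points with $1/2\le|z|\le r$. Each term is at most $\psi(1/2)\le\beta$. Since $t^d\psi(t)$ increases on $[0,r]$, we have $\mathbb EZ\le d(r\sqrt3/2)^d\le\beta$. The exponential formula for Poisson processes gives $\mathbb Ee^{Z/\beta}\le e^2$. Thus overwhelmingly $Z\le d^2\beta$, and $B(0,r)$ contains at most $2r^d$ points.

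Condition on the norms, and expose the directions in order of increasing norm. By (2), each point is blocked as in (a) with conditional probability at most $Z$. The count is overwhelmingly at most $12d^2r^d\beta+d^2\le1.075^d$.

(b) Let $t_iu_i$ be the points of $\Pi$ of norm less than $1/2$. Then
$$\mathbb E\prod_i t_i^{-d/2}=\exp\int_0^{2^{-d}}(s^{-1/2}-1)\,ds\le e^2,$$
so overwhelmingly $\prod t_i\ge e^{-d/250}$. Let $\Omega$ be the set of unit vectors $u$ with $\langle u,u_i\rangle\le t_i/(2r)$ for all $i$. For a standard Gaussian vector $N$, the inequality of Šidák (1967) gives
$$\mathbb P\big(|\langle N,u_i\rangle|\le t_i\ \text{for all }i\big)\ge\prod_i\mathbb P(|N_1|\le t_i)\ge\prod_it_i^2 .$$
On this event $N/|N|\in\Omega$ unless $|N|<2r$, which has probability at most $\omega_d$. Therefore $\sigma(\Omega)\ge e^{-d/125}-\omega_d\ge e^{-d/100}$.

Given the points $t_iu_i$, the number of points with norm in $[1/2,r]$ and direction in $\Omega$ is Poisson with mean at least $1.085^d$. By (2), none is blocked by a point $t_iu_i$. Now subtract the count in (a). ∎

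The next lemma is a robust connectivity property of a geometric graph. Related expansion results are due to Liu et al. (2023), and the coupling bound on eigenvalues below is the one used by Ollivier (2009).

Let $A=\{9.9\le|x|\le10\}$ and $\tau=0.994$. Let $\Gamma$ be the graph on $\Pi\cap A$ joining points whose directions have inner product at least $\tau$. Its squared edge lengths are at most $0.01+200(1-\tau)=r^2$.

**Lemma 7.** *With overwhelming probability, every subgraph $H\subset\Gamma$ whose vertices all satisfy $\deg_Hv\ge\deg_\Gamma v-1.08^d$ is connected.*

*Proof.* Let $p=\sigma\{u_1\ge\tau\}$ and $\kappa(u,v)=\mathbf 1\{\langle u,v\rangle\ge\tau\}/p$. The operator $\mathsf K$ on $L^2(\sigma)$ with kernel $\kappa$ is diagonalized by spherical harmonics.

Given unit vectors $u,u'$, rotate their plane so as to take $u$ to $u'$. This moves a vector $v$ by $|u-u'|\,|\pi v|$, where $\pi$ is projection onto the plane. For $v$ uniform in the cap about $u$, we have $\mathbb E|\pi v|^2=\tau^2+o(1)\le0.99$. Hence $\mathsf K$ contracts Lipschitz constants by a factor $\sqrt{0.99}$, and its eigenvalues on nonconstant harmonics have square at most $0.99$.

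Put $\ell=d^2$. Split $\Pi\cap A$ at random into $d^2$ groups of $\ell+1$ layers each. The directions in the layers form independent Poisson processes of intensity $\mu\sigma$, where $\mu=\nu(A)/(d^2(\ell+1))$. Since $10\sqrt{1-\tau^2}>1.093$,
$$\Delta:=\mu p\ge1.09^d .$$

Adjoin two fixed points $x,y\in A$, and consider one group, with layers $\Pi_1,\dots,\Pi_{\ell+1}$. Identifying points with their directions, define
$$w_0=\kappa(x,\cdot),\qquad w_{t+1}=\mu^{-1}\sum_{v\in\Pi_{t+1}}w_t(v)\,\kappa(v,\cdot).$$
The number of paths from $x$ through the successive layers to $v\in\Pi_{\ell+1}$ is $N_x(v)=\Delta^{\ell+1}w_\ell(v)/\mu$.

Given $w_t$, the difference $w_{t+1}-\mathsf Kw_t$ has mean zero and expected squared norm $\|w_t\|^2/\Delta$. Its integral has variance $\|w_t\|^2/\mu$. So for $t\le\ell$,
$$\mathbb E\|w_t\|^2\le\frac{(1+1/\Delta)^t}{p}\le\frac2p,\qquad a_t:=\mathbb E\Big(\int w_t\,d\sigma-1\Big)^2\le\frac{2\ell}\Delta .$$
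The quantities $b_t=\mathbb E\|w_t-\int w_t\,d\sigma\|^2$ satisfy
$$b_{t+1}\le0.99\,b_t+(1+a_t+b_t)/\Delta\le0.995\,b_t+2/\Delta .$$
As $b_0\le1/p=e^{O(d)}$, we obtain $\mathbb E\|w_\ell-1\|^2\to0$.

The same holds starting from $y$. Use $\min(s,s')\ge1-|s-1|-|s'-1|$ and the independence of the last layer. With probability $1-o(1)$,
$$\sum_{v\in\Pi_{\ell+1}}\min\{N_x(v),N_y(v)\}\ge\tfrac12\Delta^{\ell+1}.\tag{3}$$
By Poisson tail bounds, with probability $1-o(1)$ each of $x$, $y$ and the points of the first $\ell$ layers also has at most $(1+1/\ell)\Delta$ neighbors in the next layer.

The groups are independent, so some group has both properties except with probability $e^{-d^2}$. By the Mecke formula, overwhelmingly every pair $x,y\in\Pi\cap A$ has such a group.

Finally let $x,y\in H$. Classify the paths from $x$ that leave $H$ by their first edge outside $H$. There are at most
$$(\ell+1)\,1.08^d\big((1+1/\ell)\Delta\big)^\ell=o(\Delta^{\ell+1})$$
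of them, and likewise for $y$. By (3), some $v$ is joined inside $H$ to both $x$ and $y$. ∎

*Proof of Proposition 4.* Let $z$ range over the points of $(100\sqrt d)^{-1}\mathbb Z^d$ within $\ell_\infty$-distance 12 of $Q$. Overwhelmingly, Lemmas 5 and 7 hold around every such $z$, and Lemmas 5 and 6 hold around every point of $\Pi$ within $\ell_\infty$-distance 25 of $Q$.

For neighboring lattice points $z,z'$, the shells $z+A$ and $z'+A$ both contain $\{9.91\le|x-z|\le9.99\}$. So they overwhelmingly share at least $9^d$ points, of which more than $k$ are uncrowded.

Let $H_z$ be the graph on the uncrowded points of $z+A$ whose edges belong both to $\mathrm{RN}(\Pi)$ and to the graph $\Gamma$ of that shell. Delete fewer than $k$ of its vertices. Each remaining vertex has lost at most $1.075^d+3d^2+k\le1.08^d$ of its edges in $\Gamma$. By Lemma 7, $H_z$ is $k$-connected. Hence so is the union of all the $H_z$.

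A point $x$ within distance $r$ of $Q$ lies in the shell about the lattice point nearest to $x+9.95e_1$. The union therefore contains all uncrowded points within distance $r$ of $Q$. Each crowded point of $Q$ has at least $1.08^d-3d^2\ge k$ neighbors among these, and can be added. ∎

### 2.3 From cubes to samples

From now on $d$ is fixed and $n\to\infty$.

**Definition 8.** A probability measure $P$ on $\mathbb R^D$ is *admissible* if:

- it has a positive continuous density $f$ on a connected $d$-dimensional $C^1$ submanifold $M$, without boundary and closed in $\mathbb R^D$;
- it has finite mean;
- it gives mass zero to the zero set of every nonzero polynomial.

The last condition is automatic when $D=d$. By Fubini's theorem, it makes an i.i.d. sample $\mathbb X_n=\{X_1,\dots,X_n\}$ almost surely generic. Write $G_n=G(\mathbb X_n)$, $Y_n=Y(\mathbb X_n)$ and $T_n=T(\mathbb X_n)$.

**Proposition 9.** *There is a number $\varepsilon_d\le e^{-cd^2}$, depending only on $d$, with the following property. Let $P$ be admissible, and let $\phi$ be bounded and measurable with compact support. Then there are random variables $F_n$ such that*
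$$\mathbb P\Big(F_n=\sum_{x\in\mathbb X_n\setminus Y_n}\phi(x)\Big)\to1,\qquad\frac{\mathbb EF_n}n\to\varepsilon_d\int\phi\,dP,\qquad\limsup_n\frac{\operatorname{Var}F_n}n\le e^{-cd^2}\int\phi^2dP .$$

The proof combines a block argument from percolation with stabilization in the sense of Penrose and Yukich (2003).

*Proof.* **Step 1: good cubes.** Identify $a\in\mathbb Z^d$ with the cube $Q_a=100(a+[0,1)^d)$. Distances between cubes are $\ell_\infty$-distances in $\mathbb Z^d$, and cubes at distance 1 are adjacent. Let $Q_a^i$ be the union of the cubes within distance $i$ of $a$. Given a configuration of points, call $a$ *good* if:

- (G1) the conclusion of Proposition 4 holds for $Q_a^1$;
- (G2) every ball of radius 10 centered in $\overline{Q_a}$ contains at least $k$ points;
- (G3) the distances of any two different pairs of points in $Q_a^2$ differ by a factor exceeding $1+\eta$.

The *core* of a good cube is the union of all subgraphs as in (G1). It is $k$-connected.

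Goodness depends only on the points in $Q_a^2$. For small enough $\eta=\eta(d)>0$, a cube is bad for $\Pi$ with probability $q\le e^{-cd^2}$. By the Mecke formula and Cauchy–Schwarz, the probability that some cube within distance 2 of $Q_0$ is bad for $\Pi\cup\{o\}$ has average at most $2(5^dq)^{1/2}$ over $o\in Q_0$. We fix $o$ for which this bound holds.

**Step 2: charts.** Choose a compact connected $M_0\subset M$ containing $M\cap\operatorname{supp}\phi$, with $P(M_0)\ge0.9$. For $x\in M_0$, project $M\cap B(x,3h_n)$ onto the tangent space at $x$, and dilate by $\lambda_x=(n\omega_df(x))^{1/d}$. Identify the result with a subset of $\mathbb R^d$, measurably in $x$, so that $x$ goes to $o$.

Uniformly in $x$, this chart multiplies distances by $(1+o(1))\lambda_x$ and changes angles by $o(1)$. It carries $nP$ to a measure of density $1+o(1)$ with respect to $\nu$, and its image contains $B(o,h_n\lambda_x)$. We declare cubes good or bad according to the image of the sample. By (G3), for large $n$ all cores used below are subgraphs of $G_n$.

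On a region of $P$-measure $o(1)$, Stirling's formula bounds the law of the sample by twice the law of the Poisson process with the same intensity. We may therefore compute upper bounds as though cubes at pairwise distance at least 5 were independent, each bad with probability at most $e^{-cd^2}$. This holds for sample sizes $n$, $n-1$ and $n-2$, whether or not $x$ is adjoined.

**Step 3: percolation.** Let $J=\lceil2\log_2\log n\rceil$. For $0\le j\le J$, put $s_j=d2^j$ and $\Lambda_j=\{a:|a|_\infty\le s_j\}$. Say that $x$ is *$j$-tame* if, in its chart, every connected set of bad cubes in $\Lambda_j$ has diameter at most $2^j$.

Suppose a bad path has ends more than $2^j$ apart. Select its first cube, and repeatedly select the cube following the last one within distance 4 of the current selection. This gives $m=\lceil2^j/5\rceil$ bad cubes, pairwise at least 5 apart and consecutively exactly 5 apart. There are at most $(2s_j+1)^d11^{dm}$ such sequences. Hence
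$$\mathbb P(x\text{ is not }j\text{-tame})\le\exp(-cd^22^j).\tag{4}$$

Suppose $x$ is $j$-tame. The Hex theorem, applied in a two-dimensional slice, gives a component $\mathcal G_j$ of good cubes that joins opposite faces of $\Lambda_j$. Call the components of $\Lambda_j\setminus\mathcal G_j$ *holes*.

Every hole $W$ has diameter at most $2^j$. Indeed, the set $\partial W$ of its cubes adjacent to $\mathcal G_j$ is connected, because the cycle space of $\Lambda_j$ is generated by triangles (Timár, 2013). It consists of bad cubes, so its bounding box has diameter at most $2^j$. The complement of that box in $\Lambda_j$ is connected, meets $\mathcal G_j$ and avoids $\partial W$. It therefore avoids $W$.

In particular $\mathcal G_j$ is unique, and it contains $\mathcal G_{j-1}$ if $x$ is also $(j-1)$-tame.

Let $B_j(x)$ be the union of the cores of the cubes in $\mathcal G_j$. It is $k$-connected by (G2), and contains every sample point at chart distance less than 100 from a cube of $\mathcal G_j$. Let $H_j(x)$ be the maximal $k$-connected subgraph of $G_n$ containing it. For a sample point $x\in M_0$, define
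$$\xi_j(x)=\mathbf 1\{x\text{ is }j\text{-tame and }x\notin H_j(x)\}.$$

**Step 4: locality.** We claim that $\xi_j(x)$ depends only on $x$ and the sample points within distance $ds_j/\lambda_x$ of it. Tameness and $B=B_j(x)$ have this property. So assume that $x$ is $j$-tame and $x\notin B$. Let $W$ be the hole containing $Q_0$, and let $W^\circ$ be the set of sample points in its cubes that are not in $B$.

Every edge of $G_n$ at $W^\circ$ ends in $W^\circ\cup B$. To see this, suppose $uy$ is an edge with $u\in W^\circ$ and $y\notin W^\circ\cup B$. Its length is at most $h_n$, so it lies in the chart. There the segment $uy$ meets a closed cube of $\mathcal G_j$, at a point at least 100 from both ends. By (G2), some sample point $z$ is within 10 of that point. The angle $uzy$ exceeds $160^\circ$ in the chart, so it is obtuse in $\mathbb R^D$. Then $z$ blocks $uy$, a contradiction.

It follows that the vertices of $H_j(x)$ in $W^\circ\cup B$ induce a $k$-connected graph. Indeed, after fewer than $k$ deletions, each remaining vertex has a path in $H_j(x)$ to $B$, and that path stays in $W^\circ$ until it reaches $B$.

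Thus $x\in H_j(x)$ if and only if $x$ lies in a $k$-connected subgraph of $G_n[W^\circ\cup B]$ containing $B$. The vertices of this graph, and all possible blockers of its edges, are within chart distance $C\sqrt d\,s_j$ of $x$. This proves the claim.

**Step 5: moments.** Set $F_n=\sum_i\phi(X_i)\xi_J(X_i)$, $\zeta_0=\xi_0$ and $\zeta_j=\xi_j-\xi_{j-1}$. The variable $\zeta_0$ vanishes if all cubes of $\Lambda_0$ are good. For $j\ge1$, $\zeta_j$ vanishes at points that are both $j$-tame and $(j-1)$-tame. Hence
$$\mathbb P(\zeta_j(X_i)\ne0\mid X_i)\le p_j:=\exp(-cd^22^j).\tag{5}$$

Fix $j$. Given $X_i=x$, the chart configuration in the ball of Step 4 converges in total variation to that of $\Pi\cup\{o\}$. With probability tending to one, the chart also preserves the order of the distances in it. Therefore $\mathbb E[\zeta_j(X_i)\mid X_i=x]$ converges, uniformly on $M_0$, to a number depending only on $d$ and $j$. Let $\varepsilon_d$ be the sum of these numbers. By (5), $\varepsilon_d\le e^{-cd^2}$ and $\mathbb EF_n/n\to\varepsilon_d\int\phi\,dP$.

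For the variance, take any $j\le J$, and write $z_i=\zeta_j(X_i)$ and $Z=\sum_i\phi(X_i)z_i$. A superscript $(l)$ means that $X_l$ is deleted while the charts and $h_n$ are kept, with $z_l^{(l)}=0$.

Let $O_i$ be the ball on which $z_i$ depends, and let $N_i$ count the sample points in the concentric ball of three times the radius. Its conditional mean is at most $v_j=(Cds_j)^d$. Intersecting balls $O_i$ have radii in ratio $1+o(1)$, so a point of $O_i$ lies in at most $N_i$ of these balls. The Efron–Stein and Cauchy–Schwarz inequalities give
$$\operatorname{Var}Z\le\sum_l\mathbb E(Z-Z^{(l)})^2\le2\sum_i\mathbb E\Big[\phi(X_i)^2N_i\sum_{l:X_l\in O_i}\big(z_i^2+(z_i^{(l)})^2\big)\Big]\le Cnv_j^2\sqrt{p_j}\int\phi^2dP .$$
The last step uses (5), binomial moments of $N_i$, and the independence of $X_l$ from $(X_i,z_i^{(l)},N_i^{(l)})$ for $l\neq i$. Since $\sum_jv_jp_j^{1/4}\le e^{-cd^2}$, adding standard deviations over $j$ proves the variance bound.

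**Step 6: gluing.** Take a $1/n$-net of $M_0$ with $O(n^D)$ points. By (4), with probability tending to one all net points and all sample points in $M_0$ are $J$-tame.

Let $x,x'$ be two of these points, at distance at most $3/n$. Holes at level $J$ have Euclidean diameter at most $100\sqrt d\,(2^J+1)\le s_J$ in the chart. Hence the closed cubes of $\mathcal G_J(x')$ contain a path that starts within $s_J$ of $o$ and stops on first reaching distance $50s_J$.

In the chart of $x$, this path stays in the cubes of $\Lambda_J$ and has diameter at least $40s_J$. Distinct holes have disjoint closures, so the path meets $\mathcal G_J(x)$. By (G2) at a meeting point, $B_J(x)$ and $B_J(x')$ share $k$ vertices. Thus $H_J(x)=H_J(x')$.

As $M_0$ is connected, all these graphs equal a single graph $H$. A sample point $x\in M_0$ is outside $H$ exactly when $\xi_J(x)=1$. Step 5, applied to $\mathbf 1_{M_0}$, shows that $H$ has at least $0.8n$ vertices with probability tending to one. Its vertex set is then $Y_n$. ∎

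## 3 Sufficiency and Fisher information for barcodes

### 3.1 Information and the main theorems

**Information in a statistic.** Consider a model through $P$ that is differentiable in quadratic mean, with score $g\in L^2(P)$ of mean zero. A model with several parameters is treated one direction at a time. Put $S_n(g)=\sum_ig(X_i)$.

The law of a statistic $R$ has score $\mathbb E[S_n(g)\mid R]$ (Le Cam and Yang, 1988). Its Fisher information, and its loss per observation, are
$$I(R)=\mathbb E\big(\mathbb E[S_n(g)\mid R]^2\big),\qquad\mathcal L_n(g,R)=\tfrac1n\,\mathbb E\operatorname{Var}(S_n(g)\mid R).$$
A sufficient statistic has loss zero. The function $\mathcal L_n(\cdot,R)^{1/2}$ is a seminorm on $L^2(P)$, bounded by the norm $\|\cdot\|$ of that space.

**Rigid motions.** Barcodes are computed from the distance matrix $\mathbf D_n=(|X_i-X_j|)$, which ignores position and orientation. We first remove the corresponding part of the score.

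Let $\mathsf H$ be the compact group of isometries preserving $P$. It fixes the mean of $P$, which we take as the origin. For an infinitesimal rigid motion $v(x)=Ax+b$, with $A$ antisymmetric, put
$$L_v\phi=\int\langle v,\nabla\phi\rangle\,dP .$$
Let $V_0$ be the space of $\mathsf H$-invariant $\phi\in C_c^\infty(\mathbb R^D)$ with $L_v\phi=0$ for all $v$. Let $V$ be its closure in $L^2(P)$, and let $g^*$ be the orthogonal projection of $g$ onto $V$. This is the efficient score when position and orientation are nuisance parameters.

**Lemma 10.**

(a) *Let $\psi\in L^2(P)$ be smooth and $\mathsf H$-invariant, with $(1+|x|)|\nabla\psi|\in L^1(P)$ and $L_v\psi=0$ for all $v$. Then $\psi\in V$.*

(b) *For every function $R$ of $\mathbf D_n$,*
$$I(R)/n=\|g^*\|^2-\mathcal L_n(g^*,R).\tag{6}$$

*Proof.* (a) Take radial cutoffs $\chi_t(x)=\chi(x/t)$. Then $\chi_t\psi\to\psi$ in $L^2(P)$, and $L_v(\chi_t\psi)\to0$. The map $\phi\mapsto(L_v\phi)_v$ on invariant test functions has finite-dimensional range. Using a linear right inverse on that range, we can correct $\chi_t\psi$ to an element of $V_0$ by a term that tends to zero.

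(b) Let $\Psi$ be a smooth, compactly supported function of the squared distances, symmetric in the $n$ points. Put $\psi(x)=\mathbb E\Psi(x,X_2,\dots,X_n)$. This function is $\mathsf H$-invariant, bounded, and has bounded derivatives. Invariance of $\Psi$ under rigid motions gives
$$nL_v\psi=\mathbb E\sum_i\langle v(X_i),\nabla_i\Psi\rangle=0 .$$
So $\psi\in V$, and $\mathbb E[S_n(g-g^*)\Psi]=n\langle g-g^*,\psi\rangle=0$. By exchangeability the same holds for $\Psi$ that are not symmetric. Hence $\mathbb E[S_n(g-g^*)\mid\mathbf D_n]=0$.

By (a), constants lie in $V$, so $g^*$ has mean zero. Now (6) is the law of total variance. ∎

**Main results.** Write $\mathscr B_n$ for the Vietoris–Rips barcodes of the sample in all degrees.

**Theorem 11 (Information).** *Let $d\ge d_0$ and $d\le D\le1.03^d$. Let $P$ be admissible, and let $g$ be any score.*

(a) *We have $I(\mathbf D_n)/n\to\|g^*\|^2$, and*
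$$\liminf_{n\to\infty}\frac{I(T_n)}n\ \ge\ \big(1-e^{-cd^2}\big)\,\|g^*\|^2 .$$

(b) *Suppose $D=d$. For every nonempty bounded open set $U$ with $\sup_Uf\le2^d\inf_Uf$,*
$$\limsup_{n\to\infty}\frac{I(\mathscr B_n)}n\ \le\ \|g^*\|^2-e^{-Cd^2}P(U)\operatorname{Var}_P(g^*\mid U).$$
*In particular, a positive fraction of the information is lost whenever $g^*\ne0$.*

**Theorem 12 (Reconstruction).** *Under the same assumptions on $d$, $D$ and $P$, the following hold.*

(a) *Almost surely, $\Phi(T_n)$ is the congruence class of a subset $Y_n$ of the sample. Moreover,*
$$\frac1n\sum_{y\in Y_n}\delta_y\longrightarrow(1-\varepsilon_d)P$$
*weakly in probability, where $e^{-Cd^2}\le\varepsilon_d\le e^{-cd^2}$.*

(b) *Suppose $D=d$, and let $\Phi'$ be any Borel map from barcodes to congruence classes of finite sets. Let $N_n$ be the size of $\Phi'(\mathscr B_n)$ if it is congruent to a subset of the sample, and $0$ otherwise. Then $\limsup\mathbb EN_n/n\le1-e^{-Cd^2}$.*

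### 3.2 What the barcodes retain

Theorem 12(a), apart from the lower bound on $\varepsilon_d$, follows from Lemma 3 and Proposition 9. The measures are tight because they are dominated by the empirical measure of the sample.

*Proof of Theorem 11(a).* By (6) and the seminorm property, the bound for $T_n$ will follow if we show that, for $\phi\in V_0$,
$$\limsup_n\mathcal L_n(\phi,T_n)\le e^{-cd^2}\|\phi\|^2.\tag{7}$$
We construct a function of $T_n$ that approximates $S_n(\phi)$. It may depend on $P$, since it serves only to bound a conditional variance under $P$.

*Aligning the decoded set.* The functional $L_v$ vanishes on all test functions exactly when $v$ lies in the Lie algebra $\mathfrak h$ of $\mathsf H$. Choose a finite-dimensional $\mathsf H$-invariant space $\mathcal W$ of test functions such that $L_v|_{\mathcal W}=0$ only for $v\in\mathfrak h$. Polynomials of sufficiently high bounded degree, multiplied by a wide radial cutoff, will do. Give $\mathcal W^*$ an invariant norm.

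For a finite set $Z$, put $\mu_Z=n^{-1}\sum_{z\in Z}\delta_z$. By Proposition 9, there are deterministic $a_n\in\mathcal W^*$ with $\|\mu_{Y_n}-a_n\|_{\mathcal W^*}=O_P(n^{-1/2})$. The law of $Y_n$ is $\mathsf H$-invariant, so $\|\alpha a_n-a_n\|_{\mathcal W^*}=O(n^{-1/2})$ uniformly in $\alpha\in\mathsf H$. Consequently
$$\sup_{\alpha\in\mathsf H}\|\mu_{\alpha Y_n}-a_n\|_{\mathcal W^*}=O_P(n^{-1/2}).\tag{8}$$

Let $\rho_n\to0$ so slowly that, with probability tending to one, $\mu_{Y_n}$ is within $\rho_n$ of $(1-\varepsilon_d)P$ in the bounded Lipschitz metric. The congruent copies $Z$ of $Y_n$ with this property form a compact set. Select measurably a copy $\hat Y_n$ in this set that minimizes $\|\mu_Z-a_n\|_{\mathcal W^*}$, and put $\hat Y_n=\emptyset$ if the set is empty. Then $\hat Y_n$ is a function of $T_n$.

With probability tending to one, $\hat Y_n=\gamma Y_n$ for an isometry $\gamma$ that moves $P$ by $O(\rho_n)$. Such isometries are bounded and accumulate only on $\mathsf H$. So we can write $\gamma=e^v\alpha$, where $\alpha\in\mathsf H$ and $v=o_P(1)$ lies in a fixed complement of $\mathfrak h$.

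The measures $\mu_{\alpha Y_n}$ converge to $(1-\varepsilon_d)P$ uniformly in $\alpha$. For each test function $h$, Taylor's formula therefore gives
$$\mu_{\hat Y_n}(h)-\mu_{\alpha Y_n}(h)=(1-\varepsilon_d)L_vh+o_P(|v|).\tag{9}$$
For $h\in\mathcal W$, the left side is $O_P(n^{-1/2})$, by (8) and minimality. Hence $|v|=O_P(n^{-1/2})$. Now take $h=\phi$ in (9). Since $\phi$ is invariant and $L_v\phi=0$,
$$\sum_{y\in\hat Y_n}\phi(y)=\sum_{y\in Y_n}\phi(y)+o_P(\sqrt n).$$

*Replacing the missing points by their mean.* With $F_n$ from Proposition 9, put
$$Z_n=\frac{S_n(\phi)-\mathbb ES_n(\phi)}{\sqrt n},\qquad\hat Z_n=\frac{\sum_{y\in\hat Y_n}\phi(y)+\mathbb EF_n-\mathbb ES_n(\phi)}{\sqrt n}.$$
Then $\hat Z_n$ is a function of $T_n$, and $Z_n-\hat Z_n=(F_n-\mathbb EF_n)/\sqrt n+o_P(1)$.

Let $\tau_b$ denote truncation to $[-b,b]$. It is bounded and 1-Lipschitz, so
$$\mathcal L_n(\phi,T_n)^{1/2}\le\|Z_n-\tau_b\hat Z_n\|_2\le\|Z_n-\tau_bZ_n\|_2+(\operatorname{Var}F_n/n)^{1/2}+o(1).$$
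The fourth moments of $Z_n$ are bounded. Letting $n\to\infty$ and then $b\to\infty$ proves (7).

The distance matrix determines $\mathbb X_n$ up to congruence. The same argument, with $Y_n$ replaced by $\mathbb X_n$ and with $F_n$ and $\varepsilon_d$ replaced by zero, gives $\mathcal L_n(g^*,\mathbf D_n)\to0$. ∎

### 3.3 What the barcodes lose

Let $D=d$. We construct places where an observation affects the barcodes only through the length of one bar. Smith and Kurlin (2022) found points that are invisible in degree 1. Here the points must be invisible in all positive degrees, and must occur in the bulk of a sample.

Put $\delta=10^{-20d}$. Let $u_1,\dots,u_4$ be the unit vectors in the first coordinate plane at angles $0^\circ,60^\circ,120^\circ,180^\circ$. Call $B(0,100)$ a *cell*, and $B(0,\delta^2)$ its *hiding place*. The cell is *prepared* if:

- (P1) $B(0,1/2)\setminus B(0,\delta^2)$ contains exactly four points, $z_j\in B(10^j\delta u_j,\delta^3)$ for $j=1,\dots,4$;
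- (P2) the points $y$ with $1/2<|y|\le100$ satisfy $|y_1|\ge\sqrt\delta$, and their norms differ pairwise by at least $\sqrt\delta$;
- (P3) every ball of radius 2 centered on the sphere of radius 20 contains a point.

A point is *hidden* if it is the only point in the hiding place of a prepared cell. The next proof uses edge collapses, as in Boissonnat and Pritam (2020).

**Lemma 13.** *If $x$ is a hidden point of a generic set $X$, then the barcodes of $X$ are those of $X\setminus\{x\}$, with one extra bar $[0,|x-z_1|)$ in degree 0.*

*Proof.* Below scale $|x-z_1|$, the point $x$ is isolated. Fix $t\ge|x-z_1|$. Delete the edges $xy$ with $y\ne z_1$ from the flag complex at scale $t$, in order of decreasing length.

When $xy$ is deleted, with $\rho=|x-y|\le t$, its link is spanned by the points $v\ne x$ with $|v-x|<\rho$ and $|v-y|\le t$. We find a vertex $w$ of the link that is within $t$ of all the others.

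*Case $y=z_j$.* Take $w=z_{j-1}$. The angle between consecutive $z_i$ is about $60^\circ$ and their norms have ratio about 10, so $w$ is within less than $\rho$ of $x,z_1,\dots,z_j$.

*Case of any other $y$ with $\rho\le99$.* Take $w=z_1$ if $y_1>0$, and $w=z_4$ otherwise. By (P2),
$$|y-w|^2-\rho^2\le-20\delta^{3/2}+C\delta^2<0 .$$
Every vertex $v$ of the link is either some $z_i$ or has $|v|\le|y|-\sqrt\delta$. In both cases $|v-w|<\rho$.

*Case $\rho>99$.* Put $\lambda=20/\rho$ and $m=x+\lambda(y-x)$. By (P3), some point $w$ is within 3 of $m$, and this point lies in the link. Every vertex $v$ of the link satisfies
$$|v-m|^2\le(1-\lambda)\rho^2+\lambda t^2-\lambda(1-\lambda)\rho^2=t^2-(1-\lambda)(t^2-\rho^2+20\rho)\le t^2-15t .$$
Hence $|v-w|\le t-7.5+3<t$.

In each case the link is a cone, so by (1) the deletion preserves homology. At the end, $x$ is attached by a single edge. The inclusion of $X\setminus\{x\}$ in $X$ thus induces an isomorphism on homology at every scale $t\ge|x-z_1|$, which proves the lemma. ∎

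*Proof of Theorem 11(b).* By (6) and density, it suffices to show that, for bounded continuous $h$,
$$\liminf_n\mathcal L_n(h,\mathscr B_n)\ge e^{-Cd^2}P(U)\operatorname{Var}_P(h\mid U).\tag{10}$$

Choose the unit of length so that the intensity $nP$ lies between $\nu$ and $2^d\nu$ on $U$. Place a cell at the center of each cube of a grid of side 200 that is contained in $U$. For large $n$, the number of cells is $m_n\ge e^{-Cd\log d}nP(U)$, and their centers become uniformly distributed in $U$.

By averaging over pairings, we can pair the cells, omitting at most one, so that their centers $a,a'$ satisfy
$$\sum_{\text{pairs}}\big(h(a)-h(a')\big)^2\ge m_n\big(2^{-d}\operatorname{Var}_P(h\mid U)-o(1)\big).\tag{11}$$

Call a pair *ambiguous* if both cells are prepared and their two hiding places together contain exactly one point. On two cells, the sample is within $o(1)$ of a Poisson process in total variation, uniformly over pairs. For that process:

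- (P1) has probability at least $e^{-1}\delta^{12d}$ in each cell;
- (P2) and (P3) together have probability at least $1/2$ in each cell, by a first moment bound and a covering of the sphere by $C^d$ balls of radius $1/2$;
- the condition on the hiding places has probability at least $\delta^{2d}$.

These events concern disjoint regions. So each pair is ambiguous with probability at least $e^{-Cd^2}$.

Now reveal which pairs are ambiguous, the labels of their hidden points, and the positions of all other points. The unrevealed points are then independent. Each has the law $P$ conditioned on its two hiding places. Next reveal the length of the bar that each contributes. By Lemma 13, the revealed information determines $\mathscr B_n$, and the unrevealed points remain conditionally independent.

Consider one ambiguous pair. Relative to the cell centers, the two points $z_1$ differ by at most $2\delta^3$, while the hiding places have radius $\delta^2$. For a uniform point in the first or in the second hiding place, the two laws of the bar length are therefore within $1/2$ in total variation. The actual law of the hidden point dominates $2^{-d-1}$ times each of these uniform laws.

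Let $\pi$ be the conditional probability of the first place given the bar length. It follows that $\mathbb E\min(\pi,1-\pi)\ge2^{-d-2}$, and hence $\mathbb E\,\pi(1-\pi)\ge2^{-d-3}$. This pair thus contributes at least $2^{-d-3}(h(a)-h(a'))^2-o(1)$ to the expected conditional variance of $S_n(h)$.

Conditioning on less information can only increase an expected conditional variance. Summing over pairs and using (11) gives (10).

Finally, a nonzero $g^*$ has mean zero, so it is nonconstant on some arbitrarily small ball. More precisely, if it were almost everywhere constant on every ball allowed as $U$, it would be constant on $\mathbb R^d$. This proves the last assertion. ∎

*Proof of Theorem 12(b).* Choose finitely many disjoint cubes $U$ as above, with total mass at least $1/2$. The preceding estimates show that the expected number of hidden points is at least $e^{-Cd^2}n$.

Condition on $X_i$ being hidden in a given cell, on its bar length, and on all other points. This fixes $\Phi'(\mathscr B_n)$. But $X_i$ has a density on a sphere about $z_1$, so its distance to any sample point other than $z_1$ has no atoms. Almost surely, none of these distances occurs in $\Phi'(\mathscr B_n)$.

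A subset of at least three points that is congruent to $\Phi'(\mathscr B_n)$ therefore contains no hidden point. This proves (b). Applying it to the decoder $\Phi$ gives $\varepsilon_d\ge e^{-Cd^2}$, which completes (a). ∎

## 4 Application: estimating anisotropy in a Gaussian model

For $\theta>0$, let
$$P_\theta=\mathcal N\big(0,\operatorname{diag}(e^{\theta},e^{-\theta},1,\dots,1)\big)$$
on $\mathbb R^d$. These distributions differ by volume-preserving maps, so the law of $f_\theta(X_1)$ does not depend on $\theta$. A limit that depends only on this law cannot distinguish them.

The score is $g=\frac12(e^{-\theta}x_1^2-e^\theta x_2^2)$, and $\|g\|=1$. It is invariant under the symmetries of $P_\theta$. Also $L_vg=0$ for all $v$, because the mean is zero and the covariance is diagonal. By Lemma 10(a), $g^*=g$.

Let $U$ be the region where the squared Mahalanobis norm lies strictly between $d/2$ and $3d/2$. The density varies on $U$ by a factor $e^{d/2}\le2^d$, and $P_\theta(U)\operatorname{Var}(g\mid U)\to1$ as $d\to\infty$. Theorem 11 gives
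$$1-e^{-cd^2}\ \le\ \liminf_n\frac{I(T_n)}n\ \le\ \limsup_n\frac{I(\mathscr B_n)}n\ \le\ 1-e^{-Cd^2}.$$

The raw sample has information exactly $n$, so the tropical coordinates carry almost all of it. The example also shows that the exponent in Theorem 11(a) is sharp.

## 5 Discussion

Together with the sufficiency theorem of Monod et al. (2019), these results account for the information lost between a distance matrix and its tropical coordinates. In high dimension the loss is positive but at most $e^{-cd^2}$, and homology in degrees above 1 can improve only the constant in this bound. The decoder $\Phi$ does not depend on $P$, so it also recovers an unknown admissible manifold and its sampling distribution up to congruence.

Two limitations remain. First, $d_0$ is large and we have not optimized it. The arguments say nothing about dimensions 2 and 3. Second, as in the classical definition of sufficiency, the statistic is observed exactly. The decoder uses algebraic relations among bar endpoints, and we do not claim that it is efficient or stable. How much of this information survives rounding or noise is a natural next question.

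## Appendix: Mathematical supplement

Theorem 12(a) allows $D\le1.03^d$. The following claim shows that it fails for $D\ge5^d$, whatever decoder is used.

**Claim A1.** *Let $D>d$, and let $\Phi'$ be any Borel map from values of $T$ to congruence classes of finite sets. There is an admissible $P$ such that, almost surely, any subset of $\mathbb X_n$ congruent to $\Phi'(T_n)$ has at most $4^dn/D+D$ points.*

*Proof.* Let $b_j$ be smooth bump functions on $\mathbb R^d$ with all rational centers and radii, and let $U_j$ be independent and uniform in $[-1,1]^{D-d}$. Choose $c_j>0$ so small that $u=\sum c_jU_jb_j$ is $C^1$ with Lipschitz constant at most $1/100$. Let $P_u$ be the image of the standard Gaussian on the graph of $u$.

After averaging over $u$, the sample has a density on $\mathbb R^{Dn}$, so it is almost surely generic. Hence almost every $P_u$ is admissible. Otherwise $\binom{D+m}{D}$ sample points would lie on a hypersurface of some degree $m$ with positive probability, which is impossible for generic points.

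Two edges of $\mathrm{RN}(\mathbb X_n)$ at a vertex make an angle of at least $60^\circ$, so their projections to $\mathbb R^d$ make an angle of at least $58^\circ$. By volume comparison, all degrees are at most $4^d$. By Lemma 1, at most $4^dn$ distances occur as bar endpoints.

Near almost every configuration, the order of the distances and the rank of every family of distance functions are constant. There, $T_n$ is a function of a fixed family of at most $4^dn$ distances. Suppose the gradient of another distance is outside the span of their gradients. By the constant rank theorem and Fubini's theorem, that distance equals a given Borel function of $T_n$ only on a null set.

So, almost surely, the distances within a decoded subset have rank at most $4^dn$. For $m\ge D$ generic points this rank is $Dm-\binom{D+1}2$, which gives the stated bound. By Fubini's theorem, the bound holds almost surely for almost every fixed $u$. ∎

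## References

Beers, D., H. A. Harrington, J. Leygonie, U. Lim and L. Theran (2024). Fibers of point cloud persistence. arXiv:2411.08201.

Biagetti, M., M. Carrière, F. Conti, E. M. Ferrari, S. Heydenreich and K. Viswanathan (2026). TopoFisher: Learning topological summary statistics by maximizing Fisher information. arXiv:2605.07720.

Boissonnat, J.-D. and S. Pritam (2020). Edge collapse and persistence of flag complexes. *Symposium on Computational Geometry*.

Divol, V. and W. Polonik (2019). On the choice of weight functions for linear representations of persistence diagrams. *J. Appl. Comput. Topol.* 3.

Emmett, K., D. Rosenbloom, P. Cámara and R. Rabadán (2014). Parametric inference using persistence diagrams: A case study in population genetics. arXiv:1406.4582.

Garamvölgyi, D., S. J. Gortler and T. Jordán (2022). Globally rigid graphs are fully reconstructible. *Forum Math. Sigma* 10. arXiv:2105.04363.

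Kališnik, S. (2019). Tropical coordinates on the space of persistence barcodes. *Found. Comput. Math.* 19.

Koyama, M., F. Mémoli, V. Robins and K. Turner (2023). Faster computation of degree-1 persistent homology using the reduced Vietoris–Rips filtration. arXiv preprint.

Kubo, S. (2026). Stable complete coordinates for multisets of points via basic $r$-symmetric tropical polynomials. arXiv:2606.30184.

Le Cam, L. and G. L. Yang (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16.

Liu, S., S. Mohanty, T. Schramm and E. Yang (2023). Local and global expansion in random geometric graphs. *Symposium on Theory of Computing*.

Monod, A., S. Kališnik, J. Á. Patiño-Galindo and L. Crawford (2019). Tropical sufficient statistics for persistent homology. *SIAM J. Appl. Algebra Geom.* 3. arXiv:1709.02647.

Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256.

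Penrose, M. D. and J. E. Yukich (2003). Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.* 13.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

Smith, P. and V. Kurlin (2022). Generic families of finite metric spaces with identical or trivial 1-dimensional persistence. arXiv preprint.

Timár, Á. (2013). Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* 141.

Turner, K., S. Mukherjee and D. M. Boyer (2014). Persistent homology transform for modeling shapes and surfaces. *Inf. Inference* 3.

Villányi, S. (2023). Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. arXiv:2312.02028.

Vishwanath, S., K. Fukumizu, S. Kuriki and B. Sriperumbudur (2020). On the limits of topological data analysis for statistical inference. arXiv preprint.
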